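\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,fullpage,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Grp}{\mathsf{Grp}}
\newcommand{\Gau}{\mathsf{Gau}}
\newtheorem{Ex}{Example}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}

\begin{document}
\title{One Group at a Time:\\ Near-Optimal Perturbation for Per-Record PAC Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how accurately an arbitrary deterministic function of $n$ records can be released under per-record PAC Privacy. The records follow a known distribution, and each group $T$ of them may leak $v|T|$ nats to an adversary who knows the rest. Protecting one fixed group is a classical rate--distortion problem, so the hardest group gives a lower bound on the error. We prove that a single release attains this bound for all groups at once, at the price of a factor $O(\log n)$ in the budget and another in the error. This holds for dependent records, and for error measured in any separable complete metric or in squared Hilbert norm. For squared error, the product of the two factors is optimal.

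For independent records the construction is automatic. If the function takes values in a known set of $N$ points and the loss is bounded, black-box simulation achieves the same guarantee, up to an additive error $\eta$, in expected time $\mathrm{poly}(n,N,1/v,1/\eta)$. For bounded outputs in $\mathbb{R}^d$, an algorithm that is also polynomial in $d$ comes within $O(\log^2 n)$, plus $\eta$, of the best squared-error guarantee expressible through average conditional covariances. We show that an instance-by-instance guarantee cannot be obtained with $\mathrm{poly}(d)$ simulations.
\end{abstract}

\section{Introduction}
A curator holds a dataset $X=(x_1,\ldots,x_n)$ and wants to publish $\M(X)$, where the procedure $\M$ is too complicated to analyze by hand. PAC Privacy, introduced by Xiao and Devadas \cite{XD}, addresses this situation when the distribution $\D$ of $X$ can be simulated. One runs $\M$ on simulated datasets, measures how its output varies, and adds enough noise that the release $Z$ satisfies $\MI(X;Z)\le v$. This inequality limits the advantage of every inference attack.

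The guarantee wanted in practice often concerns one person, such as whether her record was used \cite{SXD,ZSD}. A budget on the whole dataset is an expensive way to obtain it. If $\M(X)$ is a scalar Gaussian of variance $\sigma^2$, every release with $\MI(X;Z)\le v$ has mean squared error at least $e^{-2v}\sigma^2$. For small $v$, this is barely better than ignoring the data. Xiao and Devadas observe a large gap between their noise and the noise needed for individual privacy in Gaussian mean estimation \cite[Example~5]{XD}. They close by asking for the optimal perturbation and for efficient protocols that attain it.

We study these questions when the budget is assigned per record and the adversary may know all other records. There are two obstacles.

\begin{enumerate}[label=(\alph*)]
\item \textbf{The Constraints Interact}: To hide record $i$, one may redraw it before running $\M$. This usually costs little accuracy, but it need not protect anybody else. The difficulty is to find one release that serves everyone, and a black box offers no structure, such as linearity or bounded sensitivity, with which to do so.
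\item \textbf{The Optimization Is Huge}: For finite alphabets the best release solves a convex program, but the program has variables for every possible dataset. A simulator sees a vanishing fraction of them.
\end{enumerate}

Our main theorem removes the first obstacle, and its proof leads to algorithms for the second. Informally, it says the following.

\emph{Suppose that for each group $T$ there is a release, designed for $T$ alone, that has error $\alpha$ and leaks $v|T|$ nats about $T$ given the other records. Then one release has error $O(\alpha\log n)$ and leaks $O(v|T|\log n)$ nats about every group $T$ given the other records.}

The releases in the hypothesis may be unrelated to each other, and each may disclose everything outside its own group. Our results are as follows.

\begin{enumerate}
\item \textbf{Characterization of the Optimal Perturbation}: The statement above holds for every prior and every deterministic $\M$, under metric or squared Hilbert error (Theorem~\ref{thm:main}). The release is a synthetic dataset with distribution exactly $\D$, on which $\M$ is run unchanged.
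\item \textbf{Automatic Privatization}: For independent records, bounded loss and $N$ possible outputs, expected time polynomial in $n$ and $N$ suffices to compete with \emph{every} private release on \emph{every} instance. We lose the same two logarithmic factors and a small additive error (Theorem~\ref{thm:finite}). For bounded outputs in $\mathbb{R}^d$, a Gaussian version runs in time polynomial in $n$ and $d$ and has an explicit spectral error bound (Theorem~\ref{thm:gauss}).
\item \textbf{Limits}: For budgets $v\le1$, the spectral bound is optimal up to $O(\log^2n)$ among bounds that depend only on average conditional covariances (Theorem~\ref{thm:lower}). For squared error, the two losses in the characterization must have product $\Omega(\log^2 n)$ (Corollary~\ref{cor:tight}). The dependence on $N$ cannot be made polylogarithmic (Theorem~\ref{thm:query}).
\end{enumerate}

\noindent\textbf{Paper Organization}: Section~\ref{sec:def} defines the problem and Section~\ref{sec:found} gives the characterization. Section~\ref{sec:auto} presents the two algorithms and Section~\ref{sec:limits} the lower bounds. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and remaining questions. The proofs are in the appendix.

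\section{Per-Record PAC Privacy}
\label{sec:def}
The records lie in standard Borel spaces and have joint distribution $\D$. For $T\subseteq[n]$, we write $X_T$ for the records in $T$ and $X_{-T}$ for the others. The map $\M$ is deterministic and measurable, with values in $\Y$. We consider two kinds of loss $\ell$.
\begin{itemize}
\item[(M)] $\Y$ is a complete separable metric space and $\ell$ is its metric.
\item[(H)] $\Y$ is a closed subset of a separable Hilbert space, $\ell(y,y')=\|y-y'\|^2$, and $\E\|\M(X)\|^2<\infty$.
\end{itemize}
A \emph{release} is any randomized function $Z$ of $X$ with values in a standard Borel space. If $Z\in\Y$, its \emph{error} is $\E\,\ell(\M(X),Z)$. Information is measured in nats, and throughout
\[ L=\lfloor\log_2n\rfloor+1. \]

\begin{Def}[Per-Record Privacy]
\label{def:priv}
The leakage of $Z$ on a group $T$ is $\Lambda_Z(T)=\MI(X_T;Z\mid X_{-T})$. We call $Z$ \emph{$v$-private} if $\Lambda_Z(T)\le v|T|$ for all $T\subseteq[n]$.
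\end{Def}

By \cite[Theorem~1 and Remark~1]{XD}, an adversary who knows $X_{-T}$ then has KL posterior advantage at most $v|T|$ in any inference task. For example, let the $x_i$ be independent fair bits that indicate membership in a training set. An adversary who knows every other bit guesses $x_i$ with probability at most $1/2+\sqrt{v/2}$.

The chain rule gives
\begin{equation}
\label{eq:chain}
\Lambda_Z(R\cup T)=\Lambda_Z(R)+\MI\big(X_{T\setminus R};Z\mid X_{-(R\cup T)}\big),
\end{equation}
so $\Lambda_Z$ is monotone. If the records are independent, adding $i\notin R$ to $R$ increases the leakage by $\MI(x_i;Z,X_{-(R\cup\{i\})})$, which can only decrease as $R$ grows. Thus $\Lambda_Z$ is submodular, and Definition~\ref{def:priv} reduces to the $n$ conditions $\MI(x_i;Z\mid X_{-i})\le v$. These imply $\MI(x_i;Z)\le v$, the condition used for PAC Individual Privacy in \cite[Theorem~2]{XD}.

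\begin{Def}[Optimal Perturbation]
$\Opt(v)$ is the infimum of the error over all $v$-private releases with values in $\Y$.
\end{Def}

As in \cite[Section~4.3]{XD}, the perturbation may be biased and may depend on the input. Our optimality claims all refer to Definition~\ref{def:priv}. Against an adversary who knows none of the other records, smaller error may be possible.

\section{Characterization of the Optimal Perturbation}
\label{sec:found}
We compare $\Opt$ with the problem in which only one constraint is kept.

\begin{Def}[One-Group Error]
For $T\subseteq[n]$ and $c\ge0$, let $D_T(c)$ be the infimum of the error over releases $W\in\Y$ with $\Lambda_W(T)\le c$. Define
\[ \Grp(v)=\max_{T\subseteq[n]}D_T(v|T|). \]
\end{Def}

The function $D_T$ is the conditional distortion--rate function \cite{Gray} of $\M(X)$ given $X_{-T}$. It is the whole-input problem of \cite{XD}, with $X_T$ as the secret and $X_{-T}$ public.

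\begin{Thm}
\label{thm:main}
Let $\D$ be any joint distribution. Put $C=2$ in case \emph{(M)} and $C=4$ in case \emph{(H)}. For all $v,\eta>0$ there is a $(2L-1)v$-private release $X'$, itself a dataset with distribution $\D$, such that
\[ \E\,\ell\big(\M(X),\M(X')\big)\le CL\cdot\Grp(v)+\eta. \]
Consequently,
\[ \Grp(v)\le\Opt(v)\qquad\text{and}\qquad\Opt\big((2L-1)v\big)\le CL\cdot\Grp(v). \]
\end{Thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The factors depend neither on the dimension of the output nor on the alphabets of the records. Taking $\ell(y,y')=\mathbf 1\{y\ne y'\}$ on a countable set covers the probability of a wrong answer.

The construction repeats one operation. Given a group $R$ and a release $W$, the \emph{redraw} $\mathcal H_{R,W}$ generates $W$ from $X$, keeps $X_{-R}$, and replaces $X_R$ by a fresh sample from its conditional distribution given $(X_{-R},W)$. A redraw preserves $\D$. If $W$ estimates $\M(X)$ well, the redraw changes $\M$ little, because $W$ estimates the new value equally well.

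We begin by redrawing the whole dataset with a budget of $vn$. The total leakage is then acceptable, but it may be concentrated on a few people. We select the group whose leakage most exceeds a suitable per-record allowance. It has at most $n/2$ members, and we insert a redraw of it \emph{before} the mechanism built so far. This removes the old excess, and the new redraw introduces an excess of at most $vn/2$. Each repetition halves the excess and raises the allowance by $2v$. Only $L$ of the $2^n$ one-group solutions are ever used.

\section{Automatic Control of Per-Record Leakage}
\label{sec:auto}
In this section the records are independent, though not necessarily identically distributed. An algorithm can sample each record and evaluate $\M$. These operations, real arithmetic and Gaussian sampling have unit cost. An algorithm first \emph{calibrates} a mechanism without seeing the secret dataset, and then runs that mechanism on it. As in \cite{XD}, the confidence $1-\gamma$ refers to calibration, whose outcome may be public.

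Both of our algorithms follow Algorithm~\ref{alg}. They differ in how they handle a single group, and in the set function $\varphi_k$ that tracks the leakage after groups $R_0,\ldots,R_k$ have been handled.

\begin{algorithm}[t]
\caption{Selection of the Groups}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} record samplers, an oracle for $\M$, a rate $u$ and a tolerance $\varepsilon$.
\STATE Set $R_0=[n]$ and fit a one-group mechanism for $R_0$ with budget $un$.
\FOR{$k=0,\ldots,L-2$}
\STATE Set $R=\emptyset$.
\WHILE{for some $i\notin R$, an estimate of $\varphi_k(R\cup\{i\})-\varphi_k(R)$ with accuracy $\varepsilon/2$ exceeds $(k+1)(2u+\varepsilon)-\varepsilon/2$}
\STATE Add $i$ to $R$.
\ENDWHILE
\STATE Set $R_{k+1}=R$. If $R\neq\emptyset$, fit a one-group mechanism for $R$ with budget $u|R|$.
\ENDFOR
\STATE \textbf{Output:} the groups $R_0,\ldots,R_{L-1}$ and their mechanisms.
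\end{algorithmic}
\end{algorithm}

\subsection{Finitely Many Outputs}
\begin{Thm}
\label{thm:finite}
Let the records be independent, let $\Y$ be a known set of $N$ points with a known loss $\ell\le1$ of type \emph{(M)} or \emph{(H)}, and let $v,\eta,\gamma\in(0,1]$. There is a black-box algorithm that, for every $\M$, produces with confidence $1-\gamma$ a $7Lv$-private release with error at most
\[ 24L\cdot\Opt(v)+\eta. \]
Calibration and release take expected time $\mathrm{poly}(n,N,1/v,1/\eta,\log(1/\gamma))$.
\end{Thm}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

The benchmark $\Opt(v)$ allows full knowledge of $\M$ and unlimited computation. The algorithm needs much less. Once $X_{-R}$ is fixed, the output has a distribution on $N$ points. We estimate that distribution, solve its rate--distortion problem, and perform the redraw by rejection sampling.

The theorem extends to infinite spaces with $\ell\le1$ by rounding. Suppose every point is within loss $\eta$ of a known $N$-point net. Rounding a release preserves its privacy, so applying the theorem to the rounded map gives error $O(L)(\Opt(v)+\eta)$. In particular, the time is polynomial for bounded outputs of any fixed dimension.

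\subsection{High-Dimensional Outputs}
Now let $\Y=\mathbb R^d$ with squared error. Let $X^{(T)}$ be $X$ with the records in $T$ replaced by independent copies. The average conditional covariance
\begin{equation}
\label{eq:gamma}
\Gamma_T=\E\Cov\big(\M(X)\mid X_{-T}\big)=\tfrac12\,\E\big[(\M(X)-\M(X^{(T)}))(\M(X)-\M(X^{(T)}))^\top\big]
\end{equation}
can be estimated by simulation. For a matrix $\Gamma$ with eigenvalues $\lambda_1\ge\cdots\ge\lambda_d\ge0$ and a real number $c>0$, put
\[ G(\Gamma,c)=\frac1{2c}\Big(\sum_{j\le c}\sqrt{\lambda_j}\Big)^2+\sum_{j>c}\lambda_j,\qquad \Gau(v)=\max_{T\ne\emptyset}G(\Gamma_T,v|T|). \]
The first term is the cost of the anisotropic noise of \cite[Theorem~3]{XD} on the leading directions. The second is the cost of discarding the remaining directions.

\begin{Thm}
\label{thm:gauss}
Let the records be independent, let $\|\M(\cdot)\|_2\le1$, and let $v,\eta,\gamma\in(0,1]$. In time $\mathrm{poly}(n,d,1/v,1/\eta,\log(1/\gamma))$, a black-box algorithm produces with confidence $1-\gamma$ a $3Lv$-private release with squared error at most $L\cdot\Gau(v)+\eta$. Run with $v/(3L)$ in place of $v$, it produces a $v$-private release with squared error at most $9L^2\cdot\Gau(v)+\eta$.
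\end{Thm}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

This mechanism writes $\M(X)-\E\M(X)$ as a telescoping sum of $L$ differences of conditional expectations, and gives each difference its own Gaussian noise.

\begin{Ex}[Gap to Variance Calibration]
Let $n\ge2$, let the records be independent uniform signs, and take $\M(X)=\sum_ix_i+n^{1/4}\prod_ix_i$ and $v=n^{-1/2}$. Then $\Gamma_T=|T|+\sqrt n$ for $T\ne\emptyset$. Calibrating to the whole input adds variance $\Gamma_{[n]}/(2v)=\Theta(n^{3/2})$. Calibrating to the conditional variance of one record adds $\Gamma_{\{i\}}/(2v)=\Theta(n)$, the same order as the error of publishing zero. In contrast, $\Gau(v)\le2\sqrt n$, so after rescaling Theorem~\ref{thm:gauss} gives error $O(\sqrt n\log^2n)$ at budget $v$.
\end{Ex}

\section{Limits of Perturbation and Simulation}
\label{sec:limits}
We first show that $\Gau$ cannot be replaced by a much smaller function of the covariances. Call an instance $(\D,\M)$ with independent records \emph{Gaussian} if $\M(X)=\sum_{\emptyset\ne S\subseteq[n]}Y_S$, where the $Y_S$ are independent centered Gaussian vectors, each $Y_S$ is a function of $X_S$, and $(Y_S)_{S\ni i}$ is independent of $X_{-i}$ for every $i$. A sum of centered Gaussian records is an example. Such instances are square integrable but in general unbounded.

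\begin{Thm}
\label{thm:lower}
Let $\Y=\mathbb R^d$ with squared error. Every Gaussian instance satisfies $\Opt(v)\ge\Gau(v)/12$ for $0<v\le1$. For every square-integrable instance with independent records, there is a Gaussian instance with the same matrices $\Gamma_T$ for all $T$.
\end{Thm}

\begin{Cor}
\label{cor:tight}
Let $n\ge2$, $d=\lfloor\sqrt n\rfloor$ and $v=n^{-1/2}$. Let the $x_i$ be independent centered Gaussians with covariance $\mathrm{diag}(1,2^{-2},\ldots,d^{-2})$, and let $\M(X)=\sum_ix_i$, with squared error. If $\kappa_1,\kappa_2\ge1$ and $\Opt(\kappa_1v)\le\kappa_2\Grp(v)$, then $\kappa_1\kappa_2\ge(\ln n)^2/192$.
\end{Cor}
\begin{proof}Both statements are proved in Appendix~\ref{app:lower}.\end{proof}

Thus, in case (H) of Theorem~\ref{thm:main}, neither logarithm can be improved while the other is kept, even for mean estimation.

Next we explain why Theorem~\ref{thm:gauss} uses a weaker benchmark than Theorem~\ref{thm:finite}. The Hamming distance on $\{0,1\}^d$, divided by $d$, is a loss of both types (M) and (H).

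\begin{Thm}
\label{thm:query}
Let $\Y=\{0,1\}^d$ with this loss, and let $d\ge28$, $n\ge1$, $\kappa\ge1$ and $v=1/(40\kappa)$. There is a product distribution $\D$ with the following property. Suppose a black-box algorithm, for every $\M$ and with confidence $0.9$, produces a $\kappa v$-private release whose error is at most $1/(100d)$ if $\Opt(v)=0$. Suppose also that, for every $\M$, calibration and one release use at most $q$ evaluations in expectation. Then
\[ q+1=\Omega\big(d^{-3/2}e^{d/(80\kappa)}\big). \]
\end{Thm}
\begin{proof}See Appendix~\ref{app:query}.\end{proof}

With $N=2^d$ and $\kappa=7L$, this shows that for large $N$ the guarantee of Theorem~\ref{thm:finite} requires $N^{\Omega(1/L)}$ evaluations.

\section{Related Works}
\label{sec:related}
\subsection{PAC Privacy and Differential Privacy}
Later work on PAC Privacy has simplified calibration \cite{SXD}, optimized over non-Gaussian noise \cite{ZV}, and handled adversarial composition \cite{ZSD}. These works budget the information about the entire secret. Izzo et al.\ \cite{Izzo} also calibrate to the variation of the whole output, in order to bound membership inference. In our terms this is the scale $T=[n]$. Xiao and Devadas \cite[Section~4.2]{XD} also propose analyzing one record with the others treated as a random seed, which is the scale $|T|=1$. Our characterization uses all scales. We know of no earlier approximation guarantee against the best per-record private release for an arbitrary black box.

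In Differential Privacy (DP), near-optimal mechanisms are known through the geometry of linear queries \cite{HT} and through inverse sensitivity \cite{AD}. Black-box DP mechanisms are studied in \cite{LRSS,SS,AAS}. They protect every dataset, which is a stronger requirement than ours. For wrappers that must be accurate on Lipschitz functions, the query lower bound of \cite{LRSS} is exponential in $1/\epsilon$, where $\epsilon$ is the DP parameter.

\subsection{Other Privacy Metrics and Proof Techniques}
\textbf{Conditional Mutual Information}: The leakage measure is not new. Cuff and Yu \cite{CY} relate the supremum of $\MI(x_i;Z\mid X_{-i})$ over priors to DP. Its sum over $i$ is the erasure mutual information \cite{VW}, used as a notion of stability in \cite{Rag}. Related average-case KL notions appear in \cite{WLF,FS}. Wu et al.\ \cite{Wu} numerically optimize per-record leakage against distortion over entropy-constrained priors.

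\noindent\textbf{The Onion Effect}: Carlini et al.\ \cite{Onion} found that deleting the most exposed training points exposes new ones. A redraw can also expose new records. Because it preserves the data distribution, the new exposure is bounded by its own budget, and this makes our recursion converge.

\noindent\textbf{Borrowed Tools}: Selecting a maximally violating set of coordinates is the idea behind density restoration in lifting theorems \cite{GPW}. Our Hilbert-space error estimate is a form of the quantum union bound \cite{Gao,OV}. The telescoping sum in Theorem~\ref{thm:gauss} resembles multilevel Monte Carlo \cite{Giles}, and its analysis uses the Efron--Stein decomposition \cite{ES}. The lower bounds use the standard maximum-entropy and birthday arguments.

\section{Conclusions and Prospects}
\label{sec:concl}
Up to logarithmic factors in budget and error, protecting every record costs what it costs to protect the hardest single group. For independent records and a moderate number of outputs, simulation finds a release that achieves this. Several questions remain.

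\noindent\textbf{Efficiency}: Our polynomials are large, and we have not tried to optimize them. For dependent records, Theorem~\ref{thm:main} is only an existence result, since the greedy selection uses submodularity.

\noindent\textbf{Stronger Guarantees}: Leakage here is averaged over $\D$, and $\M$ is fixed independently of the secret. We do not know whether a similar characterization holds for adaptively chosen queries. The optimal factors in case (M) are also open.

\begin{thebibliography}{99}
\bibitem{AAS} M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477.
\bibitem{AD} H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.
\bibitem{Blahut} R. Blahut. Computation of channel capacity and rate-distortion functions. IEEE Trans. Inf. Theory, 1972.
\bibitem{Onion} N. Carlini et al. The privacy onion effect: memorization is relative. arXiv:2206.10469.
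\bibitem{CT} T. Cover, J. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{CY} P. Cuff, L. Yu. Differential privacy as a mutual information constraint. CCS 2016.
\bibitem{ES} B. Efron, C. Stein. The jackknife estimate of variance. Ann. Statist., 1981.
\bibitem{FS} V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT 2018.
\bibitem{Gao} J. Gao. Quantum union bounds for sequential projective measurements. Phys. Rev. A, 2015.
\bibitem{Giles} M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.
\bibitem{GPW} M. G\"o\"os, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.
\bibitem{Gray} R. Gray. A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions. IEEE Trans. Inf. Theory, 1973.
\bibitem{HT} M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
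\bibitem{Izzo} Z. Izzo, J. Yoon, S. Arik, J. Zou. Provable membership inference privacy. arXiv:2211.06582.
\bibitem{LRSS} E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.
\bibitem{Mirsky} L. Mirsky. Symmetric gauge functions and unitarily invariant norms. Quart. J. Math., 1960.
\bibitem{OV} R. O'Donnell, R. Venkateswaran. The quantum union bound made easy. SOSA 2022.
\bibitem{Rag} M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu, A. Xu. Information-theoretic analysis of stability and bias of learning algorithms. ITW 2016.
\bibitem{SXD} M. Sridhar, H. Xiao, S. Devadas. PAC-private algorithms. IEEE S\&P 2025.
\bibitem{SS} G. Steinke, T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322.
\bibitem{VW} S. Verd\'u, T. Weissman. The information lost in erasures. IEEE Trans. Inf. Theory, 2008.
\bibitem{WLF} Y.-X. Wang, J. Lei, S. Fienberg. On-average KL-privacy and its equivalence to generalization for max-entropy mechanisms. Privacy in Statistical Databases, 2016.
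\bibitem{Wu} G. Wu et al. Maximal per-record leakage and leakage-distortion tradeoffs under entropy-constrained adversaries. arXiv:2602.00689.
\bibitem{XD} H. Xiao, S. Devadas. PAC Privacy: automatic privacy measurement and control of data processing. CRYPTO 2023. arXiv:2210.03458.
\bibitem{ZV} T. Zhang, Y. Vorobeychik. Breaking the Gaussian barrier: Residual-PAC privacy for automatic privatization. arXiv:2506.06530.
\bibitem{ZSD} X. Zhu, M. Sridhar, S. Devadas. Private prediction via PAC privacy. arXiv:2601.14033.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Let $X'=\mathcal H_{R,W}(X)$. By construction, $X'_{-R}=X_{-R}$, the pairs $(X',W)$ and $(X,W)$ have the same law, and $X$ and $X'$ are independent given $(X_{-R},W)$. Composed randomized maps always use independent randomness. We need three lemmas.

\begin{Lem}[Leakage after a Redraw]
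\label{lem:redraw}
Let $\mathcal A$ be a randomized map such that $Z=\mathcal A(X)$ has $\MI(X;Z)<\infty$. Let $Z'=\mathcal A(\mathcal H_{R,W}(X))$. For every $T$,
\[ \Lambda_{Z'}(T)\le\Lambda_Z(R\cup T)-\Lambda_Z(R)+\Lambda_W(R). \]
\end{Lem}
\begin{proof}
By monotonicity and \eqref{eq:chain},
\[ \Lambda_{Z'}(T)\le\Lambda_{Z'}(R\cup T)=\MI\big(X_{T\setminus R};Z'\mid X_{-(R\cup T)}\big)+\Lambda_{Z'}(R). \]
The first term on the right depends only on the law of $(X_{-R},Z')=(X'_{-R},\mathcal A(X'))$. Since $X'\sim\D$, this is the law of $(X_{-R},Z)$. By \eqref{eq:chain}, the term equals $\Lambda_Z(R\cup T)-\Lambda_Z(R)$. Given $X_{-R}$, we have the Markov chain $X_R\to W\to Z'$, so the second term is at most $\Lambda_W(R)$.
\end{proof}

\begin{Lem}[Halving]
\label{lem:halve}
Let $u>0$, $\varepsilon\ge0$ and $a_k=k(2u+\varepsilon)$. Let $\varphi_0,\ldots,\varphi_{L-1}$ be real-valued set functions on $[n]$ that vanish at $\emptyset$, with $\varphi_0\le un$. Suppose that for each $k\le L-2$, a set $R=R_{k+1}$ satisfies, for all $T$,
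\begin{enumerate}[label=\emph{(\roman*)}]
\item $\varphi_k(R)\ge(a_k+2u)|R|$;
\item $\varphi_k(R\cup T)-\varphi_k(R)\le a_{k+1}|T|$;
\item $\varphi_{k+1}(T)\le\varphi_k(R\cup T)-\varphi_k(R)+u|R|$.
\end{enumerate}
Then $\varphi_{L-1}(T)\le(a_{L-1}+u)|T|$ for all $T$. For any $\varphi_k$, a set satisfying \emph{(i)} and \emph{(ii)} exists. If $\varphi_k$ is submodular, the inner loop of Algorithm~\ref{alg} finds one using $O(n^2)$ estimates.
\end{Lem}
\begin{proof}
Put $s_k=\lfloor n/2^k\rfloor$. We claim that $\varphi_k(T)\le a_k|T|+us_k$ for all $T$. This holds for $k=0$. If it holds for $k$, then (i) gives $2u|R|\le us_k$, so $|R|\le s_{k+1}$. Now (ii) and (iii) give the claim for $k+1$. Since $s_{L-1}=1$, the bound follows.

For existence, let $R$ maximize $\varphi_k(R)-(a_k+2u)|R|$. Comparison with $\emptyset$ gives (i), and comparison with $R\cup T$ gives (ii).

In Algorithm~\ref{alg}, each added element raises $\varphi_k$ by more than $a_{k+1}-\varepsilon=a_k+2u$, which gives (i). On termination, no single element raises it by more than $a_{k+1}$. Submodularity then gives (ii).
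\end{proof}

\begin{Lem}[Accumulated Error]
\label{lem:error}
For $0\le k<L$, let $\mathcal H_k=\mathcal H_{R_k,W_k}$, and suppose that some function $\hat y_k(W_k)\in\Y$ has error at most $e_k$. Then $X'=\mathcal H_0\circ\cdots\circ\mathcal H_{L-1}(X)$ has law $\D$, and $\E\,\ell(\M(X),\M(X'))\le C\sum_ke_k$.
\end{Lem}
\begin{proof}
Every intermediate dataset has law $\D$. In case (M), the values of $\M$ before and after $\mathcal H_k$ are each at expected distance at most $e_k$ from $\hat y_k(W_k)$. The triangle inequality gives the claim.

In case (H), write $f=\M$ and work in the Hilbert-valued space $L^2(\D)$. Let $(P_kg)(x)=\E\,g(\mathcal H_k(x))$. Conditional independence gives
\[ \langle g,P_kh\rangle=\E\big\langle\E[g(X)\mid X_{-R_k},W_k],\ \E[h(X)\mid X_{-R_k},W_k]\big\rangle. \]
Hence $P_k$ is self-adjoint, $0\preceq P_k\preceq I$, and
\[ \langle f,(I-P_k)f\rangle=\E\big\|f(X)-\E[f(X)\mid X_{-R_k},W_k]\big\|^2\le e_k. \]
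Set $g_0=f$ and $g_{k+1}=P_kg_k$. Then $g_L(X)=\E[f(X')\mid X]$, so the error equals $2t$, where $t=\langle f,f-g_L\rangle$. Because $P_k^2\preceq P_k$,
\[ \sum_k\langle g_k,(I-P_k)g_k\rangle\le\sum_k\big(\|g_k\|^2-\|g_{k+1}\|^2\big)=\|f\|^2-\|g_L\|^2=2t-\|f-g_L\|^2\le2t. \]
Cauchy--Schwarz for the nonnegative forms $I-P_k$ now gives
\[ t=\sum_k\langle f,(I-P_k)g_k\rangle\le\Big(\sum_ke_k\Big)^{1/2}(2t)^{1/2}. \]
Therefore $2t\le4\sum_ke_k$.
\end{proof}

We return to the theorem. A $v$-private release is feasible in each one-group problem, so $\Grp(v)\le\Opt(v)$.

For each $R$, fix a release $W^R\in\Y$ with $\Lambda_{W^R}(R)\le v|R|$ and error at most $\Grp(v)+\eta/(CL)$. Set $R_0=[n]$. Given $R_0,\ldots,R_k$, let $\mathcal H_j=\mathcal H_{R_j,W^{R_j}}$, and let $\varphi_k$ be the leakage function of $\mathcal H_0\circ\cdots\circ\mathcal H_k(X)$. By data processing through $\mathcal H_0$, we have $\varphi_k\le vn$. Choose $R_{k+1}$ to satisfy (i) and (ii) of Lemma~\ref{lem:halve} with $u=v$ and $\varepsilon=0$. Lemma~\ref{lem:redraw} gives (iii). Hence $X'=\mathcal H_0\circ\cdots\circ\mathcal H_{L-1}(X)$ is $(2L-1)v$-private, and so is $\M(X')$. Lemma~\ref{lem:error} gives the law of $X'$ and the error bound. \qed

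\section{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}
The function $t\mapsto-t\ln t$ changes by at most $\sqrt\delta$ between two points of $[0,1]$ at distance $\delta$. By concavity, it suffices to check this at the two ends of the interval. Thus distributions $p,\hat p$ on $N$ points satisfy $|H(p)-H(\hat p)|\le\sqrt{N\|p-\hat p\|_1}$, where $H$ denotes entropy. If $\hat p$ is the empirical distribution of $m$ samples from $p$, then $\E\|p-\hat p\|_1\le\sqrt{N/m}$, and so
\begin{equation}
\label{eq:ent}
\E\sqrt{N\|p-\hat p\|_1}\le N^{3/4}m^{-1/4}.
\end{equation}
Put $\eta'=\eta/(12L)$.

\medskip\noindent\textbf{Fitting one group.} Fix $R\ne\emptyset$ and put $c=v|R|$. We construct a release $W$ with $\Lambda_W(R)\le3c$ that contains an estimate of error at most $6D_R(c)+3\eta'$.

For a distribution $p$ on $\Y$ and a channel $Q$ from $\Y$ to $\Y$, let $I(p,Q)$ be the mutual information between input and output. For $\alpha\ge\eta'$, define
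\[ F_\alpha(p,Q)=\frac1\alpha\sum_{y,w}p(y)Q(w|y)\,\ell(y,w)+\frac{I(p,Q)}c. \]
Since $I(p,Q)=H(pQ)-\sum_yp(y)H(Q(\cdot|y))$, we have
\[ \sup_Q|F_\alpha(p,Q)-F_\alpha(\hat p,Q)|\le(1/\eta'+2/v)\sqrt{N\|p-\hat p\|_1}. \]
Let $p$ be the conditional law of $\M(X)$ given $X_{-R}$. Let $\hat p$ be its empirical version from $m$ fresh draws of the records in $R$. By \eqref{eq:ent}, a polynomial $m$ makes the expectation of the supremum at most $0.1$. Let $\hat Q$ minimize $F_\alpha(\hat p,\cdot)$ to within $0.1$. This is a convex rate--distortion problem in $N^2$ variables, solvable in polynomial time \cite{Blahut}. Draw $\hat y\sim\hat Q(\cdot|\M(X))$ and set $W=(\hat y,\hat Q)$. Given $X_{-R}$, the channel $\hat Q$ is independent of $X_R$. Therefore
\begin{equation}
\label{eq:cost}
\frac{\E\,\ell(\M(X),\hat y)}\alpha+\frac{\Lambda_W(R)}c=\E F_\alpha(p,\hat Q)\le\E F_\alpha(\hat p,\hat Q)+0.1.
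\end{equation}

Suppose $\alpha>D_R(c)$. Take a release $W^*\in\Y$ with error at most $\alpha$ and $\Lambda_{W^*}(R)\le c$. For each value of $X_{-R}$, let $Q^*$ be the conditional law of $W^*$ given $\M(X)$ and that value. Then $\E I(p,Q^*)=\MI(\M(X);W^*\mid X_{-R})\le c$. Hence $\E F_\alpha(p,Q^*)\le2$, and so $\E F_\alpha(\hat p,\hat Q)\le2.2$.

During calibration, try $\alpha=\eta',2\eta',4\eta',\ldots$ up to the first value above $1$. For each, estimate $\E F_\alpha(\hat p,\hat Q)$ to within $0.1$ on simulated data. The variable being averaged lies in $[0,1/\eta'+(\ln N)/v]$, so Hoeffding's inequality applies. Keep the smallest $\alpha$ whose estimate is at most $2.5$, or the largest $\alpha$ if there is none. When the estimates are accurate, every $\alpha>D_R(c)$ passes, so the chosen value is at most $\max\{\eta',2D_R(c)\}$. The left side of \eqref{eq:cost} is then at most $3$. This gives both properties of $W$.

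\medskip\noindent\textbf{Performing the redraw.} Given $X$, compute $W=(\hat y,\hat Q)$. Repeatedly draw fresh records $x'_R$ and accept with probability $\hat Q(\hat y\mid\M(x'_R,X_{-R}))$. The accepted sample has exactly the conditional law of $X_R$ given $(X_{-R},W)$. If $X\sim\D$, then given $(X_{-R},\hat Q)$, the value $\hat y=w$ occurs with probability $(p\hat Q)(w)$ and needs $1/(p\hat Q)(w)$ trials in expectation. So the expected number of trials is at most $N$. For $R=\emptyset$, the redraw is the identity.

\medskip\noindent\textbf{Selecting the groups.} Let $Z_k=\M(\mathcal H_0\circ\cdots\circ\mathcal H_k(X))$, using the fitted redraws, and let
\[ \varphi_k(T)=\Lambda_{Z_k}(T)=H(Z_k\mid X_{-T})-H(Z_k\mid X). \]
This function is submodular by Section~\ref{sec:def}. To estimate $H(Z_k\mid X_{-T})$, draw $X_{-T}$, run the mechanism on many independent completions, and record the entropy of the empirical output distribution. Then average over repetitions. By \eqref{eq:ent} and Hoeffding's inequality, polynomially many runs give accuracy $v/4$. Each run has an input with law $\D$, so it takes polynomial expected time.

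Run Algorithm~\ref{alg} with $u=3v$ and $\varepsilon=v$, using fresh simulations for each estimate. There are polynomially many estimates, so we can make all of them accurate with probability $1-\gamma$. On that event $\varphi_0\le3vn$, and Lemmas~\ref{lem:redraw} and~\ref{lem:halve} show that $Z_{L-1}$ is $(7L-4)v$-private. By Lemma~\ref{lem:error}, its error is at most $4L(6\Grp(v)+3\eta')\le24L\cdot\Opt(v)+\eta$. \qed

\section{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}
Write $f=\M$, and let $\E_U$ average over the records in $U$. The Efron--Stein decomposition $f=\sum_{S\subseteq[n]}f_S$ satisfies $\E f_Sf_{S'}^\top=0$ for $S\ne S'$. Moreover, $\E_Uf_S$ equals $f_S$ if $S\cap U=\emptyset$, and equals $0$ otherwise. With $C_S=\E f_Sf_S^\top$, it follows that
\begin{equation}
\label{eq:es}
\Gamma_T=\sum_{S\cap T\ne\emptyset}C_S.
\end{equation}
By \eqref{eq:gamma} and Hoeffding's inequality, any $\Gamma_T$ can be estimated to inverse-polynomial accuracy. We use polynomially many estimates and condition on their accuracy, which holds with probability $1-\gamma$.

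\medskip\noindent\textbf{Fitting one group.} For $R_k\ne\emptyset$, put $c=v|R_k|$ and compute a matrix with $\Gamma_{R_k}+\delta I\preceq\hat\Gamma\preceq\Gamma_{R_k}+3\delta I$. Let $(\hat\lambda_j,w_j)$ be its eigenpairs in decreasing order. Define
\[ \Pi_k=\sum_{j\le c}w_jw_j^\top,\qquad \Sigma_k=\frac{\sum_{l\le c}\hat\lambda_l^{1/2}}{2c}\sum_{j\le c}\hat\lambda_j^{1/2}w_jw_j^\top, \]
and let $\Omega_k$ be the pseudoinverse of $\Sigma_k$. All three matrices are zero if $c<1$, including when $R_k=\emptyset$. Then $\|\Omega_k\|\le2n/\delta$, and
\begin{equation}
\label{eq:fit}
\tfrac12\Tr(\Omega_k\Gamma_{R_k})\le v|R_k|,\qquad \Tr\big((I-\Pi_k)\Gamma_{R_k}\big)+\Tr\Sigma_k\le\Gau(v)+\frac\eta{2L}.
\end{equation}
Indeed, replacing $\Gamma_{R_k}$ by $\hat\Gamma$ bounds the two left sides by $c$ and $G(\hat\Gamma,c)$. Since $\Tr\Gamma_{R_k}\le1$ and each eigenvalue grows by at most $3\delta$, we have $G(\hat\Gamma,c)\le G(\Gamma_{R_k},c)+O(\sqrt{d\delta}+d\delta)$. An inverse-polynomial $\delta$ therefore suffices.

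\medskip\noindent\textbf{Selecting the groups.} For $S\ne\emptyset$, let $j_k(S)$ be the largest $j\le k$ such that $S$ meets $R_j$. It exists because $R_0=[n]$. Put
\[ \varphi_k(T)=\tfrac12\sum_{S\cap T\ne\emptyset}\Tr\big(\Omega_{j_k(S)}C_S\big). \]
This is a coverage function with nonnegative weights, so it is submodular. It can be estimated because, with $V_j=R_{j+1}\cup\cdots\cup R_k$,
\[ \varphi_k(T)=\tfrac12\sum_{j\le k}\Tr\Big(\Omega_j\big(\Gamma_{V_j\cup T}-\Gamma_{V_j}-\Gamma_{V_j\cup R_j\cup T}+\Gamma_{V_j\cup R_j}\big)\Big). \]
By \eqref{eq:fit}, $\varphi_0\le vn$. Let $R=R_{k+1}$. In $\varphi_{k+1}(T)$, the sets $S$ that miss $R$ contribute exactly $\varphi_k(R\cup T)-\varphi_k(R)$. The others contribute at most $\frac12\Tr(\Omega_{k+1}\Gamma_R)\le v|R|$. This is condition (iii) of Lemma~\ref{lem:halve}. Algorithm~\ref{alg} with $u=\varepsilon=v$ thus yields $\varphi_{L-1}(\{i\})\le(3L-2)v$ for every $i$.

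\medskip\noindent\textbf{The release.} Take $k=L-1$ and set
\[ h_j=\E_{V_j}f-\E_{V_j\cup R_j}f=\sum_{S:\,j_k(S)=j}f_S. \]
Then $f=\E f+\sum_jh_j$, the $h_j$ are mutually uncorrelated, and $\Cov h_j\preceq\Gamma_{R_j}$. On the secret $X$, estimate each conditional expectation by $m$ fresh evaluations. This gives $\hat h_j=h_j(X)+\xi_j$, where, given $X$, the $\xi_j$ are independent and centered with second moment at most $2/m$. Let $\hat\mu$ be the mean of $f$ on $m$ further simulated datasets. With independent $B_j\sim\mathcal N(0,\Sigma_j)$, release
\[ Z=\hat\mu+\sum_j\big(\Pi_j\hat h_j+B_j\big). \]

For privacy, suppose that all the summands are disclosed. Given $X$ and the simulations, the vectors $\Pi_j\hat h_j+B_j$ are independent Gaussians. Compare them with independent Gaussians $\mathcal N(\Pi_j\E_{\{i\}}h_j,\Sigma_j)$, whose law depends only on $X_{-i}$. Conditional mutual information is at most the expected KL divergence to any such reference law. Using also the convexity of KL divergence,
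\[ \Lambda_Z(\{i\})\le\tfrac12\sum_j\E\big\|\Omega_j^{1/2}(\hat h_j-\E_{\{i\}}h_j)\big\|^2\le\varphi_{L-1}(\{i\})+\frac{2nL}{\delta m}. \]
For a polynomial $m$ this is at most $3Lv$. Since the records are independent, $Z$ is $3Lv$-private.

For the error, all cross terms vanish. By \eqref{eq:fit},
\[ \E\|Z-f(X)\|^2\le\sum_j\Big(\Tr\big((I-\Pi_j)\Gamma_{R_j}\big)+\Tr\Sigma_j\Big)+\frac{2L+1}m\le L\cdot\Gau(v)+\eta \]
once $m\ge(4L+2)/\eta$.

Finally, let $\kappa\ge1$ and $b=\sum_{j\le c}\sqrt{\lambda_j}$. For $c/\kappa<j\le c$ we have $\sqrt{\lambda_j}\le\kappa b/c$, so these eigenvalues sum to at most $\kappa b^2/c$. Hence $G(\Gamma,c/\kappa)\le3\kappa G(\Gamma,c)$. Taking $\kappa=3L$ proves the last assertion. \qed

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}}
\label{app:lower}
\textbf{The lower bound.} Let $f=\sum_SY_S$ be a Gaussian instance, and let $Z$ be $v$-private with finite error $e$. Linear regression gives $Z=g+\xi$, where $g=\sum_SA_SY_S$ and $\E\,\xi Y_S^\top=0$ for all $S$. With $K=\E\,\xi\xi^\top$ and $e_0=\E\|f-g\|^2$, we have $e=e_0+\Tr K$. By adding arbitrarily small independent noise to $Z$, we may assume $K\succ0$.

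Let $g_i=\sum_{S\ni i}A_SY_S$, with covariance $J_i$. This Gaussian vector is independent of $X_{-i}$, and $g_i+\xi$ is a function of $(Z,X_{-i})$. Hence
\[ v\ge\MI(g_i;Z\mid X_{-i})\ge\MI(g_i;g_i+\xi)\ge\tfrac12\ln\det(I+K^{-1}J_i)\ge\tfrac12\ln\big(1+\Tr(K^{-1}J_i)\big). \]
For the third inequality, write $g_i=J_i^{1/2}\zeta$ with $\zeta$ standard Gaussian on the range of $J_i$. The best linear estimate of $\zeta$ from $g_i+\xi$ has error matrix $(I+J_i^{1/2}K^{-1}J_i^{1/2})^{-1}$ on that range, and the Gaussian maximum-entropy bound \cite{CT} applies. Since $v\le1$, we obtain $\Tr(K^{-1}J_i)\le e^{2v}-1\le7v$.

Fix $T\ne\emptyset$ and put $c=v|T|$. Let $\tilde f$ and $\tilde g$ be the parts of $f$ and $g$ indexed by sets that meet $T$. Then $\Cov\tilde f=\Gamma_T$, $J:=\Cov\tilde g\preceq\sum_{i\in T}J_i$, and $\E\|\tilde f-\tilde g\|^2\le e_0$. Let $a$ and $b$ list the square roots of the eigenvalues of $\Gamma_T$ and $J$ in decreasing order. By Cauchy--Schwarz,
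\[ \|b\|_1^2=(\Tr J^{1/2})^2\le\Tr K\cdot\Tr(K^{-1}J)\le7c\Tr K. \]
Mirsky's inequality \cite{Mirsky} bounds the Euclidean distance between the ordered singular values of two matrices by their Frobenius distance. Writing $\tilde f$ and $\tilde g$ as linear images of one standard Gaussian vector, we get $\|a-b\|_2^2\le e_0$. Also $b_j\le\|b\|_1/c$ for $j>c$, so $\sum_{j>c}b_j^2\le7\Tr K$. Consequently, both
\[ \frac1{\sqrt c}\sum_{j\le c}a_j\qquad\text{and}\qquad\Big(\sum_{j>c}a_j^2\Big)^{1/2} \]
are at most $\sqrt{7\Tr K}+\sqrt{e_0}\le\sqrt{8e}$. Thus $G(\Gamma_T,c)\le4e+8e=12e$.

\medskip\noindent\textbf{Matching the covariances.} Given an instance with independent records, take the matrices $C_S$ of \eqref{eq:es}. Let the new record $i$ be a list $(u_{i,S})_{S\ni i}$, where all the $u_{i,S}$ are independent and uniform on $[0,1)^d$. Set
\[ Y_S=C_S^{1/2}\,\Phi^{-1}\Big(\sum_{i\in S}u_{i,S}\bmod1\Big), \]
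where the standard normal quantile function $\Phi^{-1}$ acts coordinatewise. The sums modulo $1$ are independent and uniform. Those with $S\ni i$ remain so given $X_{-i}$. This is therefore a Gaussian instance with $\Cov Y_S=C_S$, and it has the same matrices $\Gamma_T$. \qed

\medskip\noindent\textbf{Proof of the corollary.} Let $|T|=s\ge1$ and $k=\lfloor vs\rfloor+1$. Coordinate $j$ of $\sum_{i\in T}x_i$ is Gaussian with variance $s/j^2$. For $j\le\min\{k,d\}$, the Gaussian rate--distortion channel \cite{CT} reproduces it with error $s/k^2$ using $\ln(k/j)$ nats. Reproduce the other coordinates by zero, and add $\sum_{i\notin T}x_i$. The leakage on $T$ is at most $\ln(k^k/k!)\le k-1\le vs$. The error is at most $s/k+s\sum_{j>k}j^{-2}\le2s/k\le2/v$. So $\Grp(v)\le2/v$.

If $\kappa_1>\sqrt n$, the claim is immediate. Otherwise $u=\kappa_1v\le1$ and $un\ge d$. Theorem~\ref{thm:lower}, with $T=[n]$, gives
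\[ \Opt(u)\ge\frac1{24u}\Big(\sum_{j\le d}\frac1j\Big)^2\ge\frac{(\ln n)^2}{96\,\kappa_1v}. \]
Comparing with $2\kappa_2/v$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:query}}
\label{app:query}
Let all records but the first be constant. Let $x_1=(b,u)$, where $b$ is Bernoulli with mean $1/d$ and $u$ is independent and uniform on $\Y$. For $h:\Y\to\Y$, let $\M_h(X)=h(u)$ if $b=1$, and let it be the zero vector otherwise. Put $t=\lfloor e^{vd-1}/d\rfloor\le2^d$. If $t=0$, the claimed bound is trivial, so assume $t\ge1$.

Consider the following test. Calibrate, draw $X$ conditioned on $b=1$, compute the release $Z$, and accept if $\ell(\M_h(X),Z)\le1/8$. Reject as soon as the algorithm attempts to exceed $10dq$ evaluations. Conditioning on $b=1$ multiplies the expected number of evaluations by at most $d$, so this cutoff occurs with probability at most $0.1$. The test makes at most $q'=10dq+1$ queries to $h$.

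Suppose first that $h$ takes at most $t$ values. Then $H(\M_h(X))\le(1+\ln d+\ln t)/d\le v$, so $\Opt(v)=0$. After a successful calibration, the error given $b=1$ is at most $0.01$. By Markov's inequality, the test accepts with probability at least $0.9\cdot0.92-0.1>0.7$.

Suppose next that $h$ is a permutation. After a successful calibration,
\[ \MI(h(u);Z\mid b=1)\le d\cdot\MI(x_1;Z)\le d/40. \]
The vector $h(u)$ is uniform, and a ball of radius $1/8$ has measure at most $e^{-d/4}$ by Hoeffding's inequality. Fano's inequality bounds the probability that $\ell(h(u),Z)\le1/8$ by $(d/40+\ln2)/(d/4)\le0.2$. So the test accepts with probability at most $0.3$.

Now choose $h$ at random in one of two ways. The first is a uniformly random function $\Y\to[t]$ followed by an independent uniformly random function $[t]\to\Y$. The second is a uniformly random permutation. By the birthday bound, in each case the answers to $q'$ distinct adaptive queries are within total variation $q'^2/(2t)$ of independent uniform vectors. Hence $q'^2/t\ge0.4$. Since $t\ge e^{vd-1}/(2d)$, this gives $q+1=\Omega(d^{-3/2}e^{vd/2})$, as claimed. \qed

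\end{document}
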